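# On the Sum-Capacity of One-sided Gaussian Fading Broadcast Channels: A Universal Gap of 1/7 Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real two-user Gaussian broadcast channel in which one gain is constant and the other is i.i.d. and unknown to the transmitter. For every power and every fading law with finite ergodic capacity, we show that the sum-capacity is within 1/7 bit of an explicit upper bound. That bound is tight if and only if it equals the larger single-user capacity; otherwise the sum-capacity lies strictly between the two. For $K$ users with arbitrary i.i.d. fading of finite ergodic capacity, we determine the capacity region to within 0.8 bit per user, and also to within $\log_2K+1.03$ bits in total.

## I. Introduction

In the one-sided fading broadcast channel, a transmitter of average power $Q>0$ sends independent messages to two receivers, which observe
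$$Y_1=HX+N_1,\qquad Y_2=gX+N_2 .$$
All variables are real, the noises are standard Gaussian, and $g\ne0$ is fixed. The fade $H$ is i.i.d. in time. The receivers know its realizations and the transmitter knows only its law. We assume that $E\ln(1+H^2)<\infty$ and that $H^2$ is not constant.

The capacity region is known for constant gains [3] and for fades known to the transmitter [4]. Bounds for receiver-only state information appear in [5], [9], and Gaussian inputs can be suboptimal [10]. Tse and Yates [6] approximated the two-user region to within 6.386 bits per user per complex symbol. Their outer bound extends to $K$ users [7], and Yates and Lei [8] reduced the gap to 5.443. For two users on a real channel, this leaves 2.72 bits per user, or 5.44 bits in the sum-rate.

The closest work is by Jafarian and Vishwanath. For finitely many fades, they bounded the one-sided sum-capacity using Costa's entropy power inequality (EPI), and compared the bound with the better single-user rate [1]. The two agree in one of their three cases. In the others, they bound the gap by a channel-dependent quantity, which can be arbitrarily large. The sequel [2, Theorem 4] asserts that a bound of the same type is always attained. We show that this assertion is false whenever the optimizing power split is interior.

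We make three contributions.

1. A scheme whose common layer is a Gaussian signal reduced modulo a scalar lattice comes within 1/7 bit of the upper bound, for all $Q$, $g$ and fading laws as above.
2. When the optimizing split is interior, neither the upper bound nor the lower bound of [1] is tight. This identifies exactly the channels for which either is the sum-capacity.
3. For $K$ fading users, the gap of 2.72 bits per user is reduced to 0.8. The total gap can be made logarithmic in $K$, which is the right order for the Tse–Yates bound.

Section II fixes notation and quotes the tools we need. Section III treats the outer bound. Section IV treats the inner bound and proves the main theorem. Section V considers $K$ users, and Section VI concludes.

## II. Preliminaries

Rates are in nats unless bits are specified. Put $S=H^2$ and $c(u)=\frac12\ln(1+u)$. We may take $H=\sqrt S$, and we regard the fade as part of $Y_1$ in all mutual informations. For $x\ge0$ define
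$$r_1(x)=E\,c(xS),\quad r_2(x)=c(Qg^2)-c(xg^2),\quad SR(x)=r_1(x)+r_2(x).$$
The single-user capacities are $C_1=SR(Q)$ and $C_2=SR(0)$. The sum-capacity is denoted by $C_{sum}$.

By the Körner–Marton bound [11], every achievable pair satisfies
$$R_2\le I(U;Y_2),\qquad R_1+R_2\le I(U;Y_2)+I(X;Y_1|U)\tag{1}$$
for some $U\to X\to(Y_1,Y_2)$ with $EX^2\le Q$.

We use the following case of Marton's inner bound [11]. If $U_1,U_2$ are conditionally independent given $W$ and $EX^2\le Q$, then every nonnegative pair with $R_k\le I(W,U_k;Y_k)$, $k=1,2$, and
$$R_1+R_2\le\min_k I(W;Y_k)+I(U_1;Y_1|W)+I(U_2;Y_2|W)\tag{2}$$
is achievable.

Let $X$ have finite variance and let $N$ be an independent standard Gaussian. Costa's EPI [12] states that $e^{2h(X+\sqrt tN)}$ is concave in $t>0$. The I-MMSE identity [13] states that $\frac{d}{ds}I(X;\sqrt sX+N)=\frac12\mathrm{mmse}(X|\sqrt sX+N)$.

## III. Outer-bound

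We first give a short derivation of the bound of [1], [2] that is valid for all fading laws.

**Lemma 1.** *Let $EX^2\le P$ and $f(s)=I(X;\sqrt sX+N|U)$, with $N$ independent of $(U,X)$. There is $x\in[0,P]$ such that*
$$f(s)-c(xs)\le f(g^2)-c(xg^2)\quad\text{for all }s\ge0 .$$

*Proof.* Let $f_u$ be the corresponding function given $U=u$. Costa's EPI says that $te^{2f_u(1/t)}$ is concave, so its perspective $e^{2f_u(s)}$ is concave too. The tangent at $g^2$ gives
$$2f_u(s)\le2f_u(g^2)+\ln\big(1+m_u(s-g^2)\big),$$
where $m_u=\mathrm{mmse}(X|Y_2,U=u)$. Average over $u$ and apply Jensen's inequality. Linear estimation shows that $m=Em_U\le P/(1+Pg^2)$, so $m=x/(1+xg^2)$ for some $x\in[0,P]$. Finally, $1+m(s-g^2)=(1+xs)/(1+xg^2)$. ∎

As in [1], consider
$$T(x)=2SR'(x)=E\frac{S}{1+xS}-\frac{g^2}{1+xg^2}.$$

**Lemma 2.** *The function $(1+xg^2)^2T(x)$ is strictly decreasing for $x>0$.*

*Proof.* Its derivative is $-E[(S-g^2)^2/(1+xS)^2]$. ∎

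Hence $SR$ has a unique maximizer $x^*$ in $[0,Q]$, and it increases on $[0,x^*]$. Set $SR_{upp}=SR(x^*)$. There are two cases.

**Case A:** $x^*\in\{0,Q\}$. Equivalently, $ES\le g^2$ or $T(Q)\ge0$. Here $SR_{upp}=\max(C_1,C_2)$.

**Case B:** $0<x^*<Q$. Here $SR_{upp}>\max(C_1,C_2)$, and $x^*$ maximizes $SR$ over all $x\ge0$.

Case A contains Cases 2 and 3 of [1]. Case B is the interior of Case 1 there.

**Result 1.** *$C_{sum}\le SR_{upp}$. Moreover, if $0\le x_0\le x^*$, every achievable pair with $R_2\ge r_2(x_0)$ has $R_1\le r_1(x_0)$.*

*Proof.* Apply Lemma 1 to the pair $(U,X)$ in (1). Taking $s=0$ gives $f(g^2)\ge c(xg^2)$. Therefore
$$R_2\le C_2-f(g^2)\le r_2(x),\qquad R_1+R_2\le C_2-f(g^2)+Ef(S)\le SR(x).$$
If $R_2\ge r_2(x_0)$, then $x\le x_0$, and so $SR(x)\le SR(x_0)$. ∎

**Result 2.** *In Case B, $C_{sum}<SR_{upp}$.*

*Proof.* In a code approaching $SR_{upp}$, the fading receiver would learn essentially both messages, which forces $R_1+R_2\le C_1$. The full proof is in Appendix A. ∎

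Result 2 contradicts [2, Theorem 4] at weight one. The scheme used there requires condition (19) of that paper. In our notation this condition is $SR(x^*)\le C_1$, which fails throughout Case B.

## IV. Inner-bound

Let $X=X_1+X_2$, with independent $X_1\sim\mathcal N(0,x)$ and $X_2\sim\mathcal N(0,Q-x)$. The common layer will be
$$W=\omega X_2\bmod 2\pi$$
for a suitable $\omega>0$. Modulo reduction is familiar from interference precoding [16]. Here it selects the part of the interference that is decoded.

For $G\sim\mathcal N(0,1/\mu)$, define
$$D(\mu)=\ln2\pi-h(G\bmod2\pi),\qquad \Gamma(\mu)=D(\mu)-\tfrac12\ln(2\pi\mu/e).$$
Note that $\Gamma(\mu)=h(G)-h(G\bmod 2\pi)\ge0$.

**Lemma 3.** *Let $b=1.24$.*

*(i) $e^{-1/\mu}\le D(\mu)\le-\ln(1-e^{-1/\mu})$.*

*(ii) There is a convex increasing function $\bar D\ge D$ such that*
$$\Gamma(\mu)-\Gamma(\nu)+\bar D(\mu)-D(\mu)\le0.0985\tag{3}$$
*whenever $0<a<b$ and either $\mu=\nu=a$, or*
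$$a<\mu<b,\qquad\frac1{\mu-a}-\frac1{\nu-a}=\frac1{b-a}.\tag{4}$$

*Proof.* See Appendix B. ∎

**Result 3.** *For $0\le x\le x^*$, the pair $\big((r_1(x)-0.0985)^+,\,r_2(x)\big)$ is achievable.*

*Proof.* The values $x=0$ and $x=Q$ are trivial. Otherwise put $P=Q-x$ and
$$\omega^2=\frac1b\Big(\frac1P+\frac1x\Big),\quad a=\frac1{P\omega^2},\quad \mu_s=a+\frac{s}{\omega^2(1+xs)},\quad \nu_s=a+\frac s{\omega^2}.$$
Since $b-a=1/(x\omega^2)$, the pair $(\mu_s,\nu_s)$ satisfies (4) for $s>0$. Also $\mu_0=\nu_0=a$.

Let $Y=\sqrt sX+N$. The variable $\omega X_2$ is Gaussian with inverse variance $a$. Its inverse variance is $\mu_s$ given $Y$, and $\nu_s$ given $(Y,X_1)$. Thus
$$I(W;Y)=D(\mu_s)-D(a),\qquad I(W;Y|X_1)=D(\nu_s)-D(a).$$
We have $\nu_s/\mu_s=(1+Ps)(1+xs)/(1+Qs)$. The chain rule then gives
$$I(X_1;Y|W)=\tfrac12\ln\frac{1+Qs}{1+Ps}+D(\nu_s)-D(\mu_s)=c(xs)-\Gamma(\mu_s)+\Gamma(\nu_s).$$

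Apply (2) with $U_k=X_k$ and $R_2=I(X_2;Y_2)=r_2(x)$. User 1 obtains the positive part of
$$r_1(x)-E[\Gamma(\mu_S)-\Gamma(\nu_S)]-\big(D(\mu_{g^2})-ED(\mu_S)\big)^+ .\tag{5}$$
Because $x\le x^*$, we have $T(x)\ge0$, which is the inequality $\mu_{g^2}\le E\mu_S$. Hence
$$D(\mu_{g^2})\le\bar D(E\mu_S)\le E\bar D(\mu_S).$$
The last term of (5) is therefore at most $E[\bar D(\mu_S)-D(\mu_S)]$. Now average (3) over $S$. ∎

**Result 4.** *In Case B, $C_{sum}>\max(C_1,C_2)$.*

*Proof.* Let $X\sim\mathcal N(0,Q)$. We first find a function $V$ of $X$ with
$$\Delta:=I(X;Y_2|V)-I(X;Y_1|V)>(C_2-C_1)^+.$$
Since $T$ changes sign, there are $s_0<g^2<s_1$ with $\Pr(S\le s_0)>0$ and $\Pr(S\ge s_1)>0$.

If $C_2\ge C_1$, take $V=\omega X\bmod2\pi$. Then
$$\Delta-(C_2-C_1)=E\,D\Big(\frac{1/Q+S}{\omega^2}\Big)-D\Big(\frac{1/Q+g^2}{\omega^2}\Big).$$
By Lemma 3(i), the states $S\ge s_1$ make this positive for large $\omega$.

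If $C_1>C_2$, take $V=X$ when $|X|\le t$ and $V=|X|$ otherwise. Given $V=v>t$, the input is uniform on $\{\pm v\}$. Its equivocation is at most $e^{-v^2g^2/2}$ bits at receiver 2, by the Bhattacharyya bound. At receiver 1 it is at least $2\Pr(S\le s_0)\Pr(N>v\sqrt{s_0})$ bits. So $\Delta>0$ for large $t$.

Now use randomized time division [17], with a selector that is independent of $X$ and included in $W$. With probability $1-\epsilon$, the common layer is $X_2$ for the split $x^*$, $U_1=X$, and $U_2$ is constant. With probability $\epsilon$, the common layer is $V$, $U_2=X$, and $U_1$ is constant. Since $I(W;Y_k)=C_k-I(X;Y_k|W)$, the sum-rate in (2) is
$$\min\{C_1+\epsilon\Delta,\ C_2+(1-\epsilon)(SR_{upp}-C_2)\}.$$
Take $\epsilon\in(0,1)$ near 0 if $C_1>C_2$, and near 1 otherwise. ∎

We can now compare the two bounds.

**Theorem 1.** *Let $Q>0$ and $g\neq0$, and let $H^2$ be nonconstant with $E\ln(1+H^2)<\infty$. Then*
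$$SR_{upp}-\tfrac17\text{ bit}\ \le\ C_{sum}\ \le\ SR_{upp}.$$
*In Case A, $\max(C_1,C_2)=C_{sum}=SR_{upp}$. In Case B,*
$$\max(C_1,C_2)<C_{sum}<SR_{upp}.$$
*In both cases, for each $x\in[0,x^*]$, the largest $R_1$ achievable together with $R_2=r_2(x)$ is at most $r_1(x)$ and at least $r_1(x)-\frac17$ bit.*

*Proof.* Combine Results 1–4, noting that $0.0985<(\ln2)/7$. In Case A, serving only the better user attains $SR_{upp}$. ∎

*Intuition.* Given $W$, the interference $X_2$ lies on a known shift of a lattice. It then costs the fading receiver little in every state, although that receiver need not decode it. The remaining cost is the excess of $I(W;Y_2)$ over $I(W;Y_1)$. At $x^*$, the two receivers estimate $X_2$ with the same average inverse variance. The excess is therefore a Jensen gap, and it is small because $D$ is nearly convex on $(0,b)$.

## V. Fading at All Receivers

In this section rates are in bits. Let $Y_k=H_kX+N_k$ for $k=1,\dots,K$, where $K\ge2$. The fades are i.i.d. in time and known only to the receivers. Define the level $L_k=\frac12\log_2(1+QH_k^2)$, assume $EL_k<\infty$, and put $F_k(\ell)=\Pr(L_k>\ell)$.

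The Tse–Yates region $\mathcal O$ [6], [7] consists of the nonnegative vectors with
$$R_k\le\int_0^\infty\alpha_k(\ell)F_k(\ell)\,d\ell$$
for some measurable $\alpha_k\ge0$ with $\sum_k\alpha_k=1$.

**Theorem 2.** *The capacity region is contained in $\mathcal O$. For every $R\in\mathcal O$:*

*(a) the rates $(R_k-0.8)^+$ are achievable;*

*(b) some achievable $R'\le R$ has $\sum_k(R_k-R_k')\le\log_2K+1.03$.*

*No constant below $1/2$ works in (a) for all $K$, and no bound below $\frac12\log_2K$ works in (b).*

*Proof. Outer bound.* We recall the enhancement argument of [6], [7]. For weights $w_1\ge\dots\ge w_K>0$, replace $F_k$ by
$$\tilde F_k=\min\{1,\max_{j\le k}w_jF_j/w_k\}\ge F_k .$$
These functions increase with $k$, so the new channel is degraded. Its converse gives $R_k\le\int\tilde F_k\psi_k'$. Here $\psi_k(\ell)$ is $I(U_k;Y|U_{k-1})$ at level $\ell$, for a Markov chain with $U_0$ constant and $U_K=X$.

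Each $\psi_k'\ge0$, and $\sum_k\psi_k'\le1$ by the I-MMSE identity. Hence $\sum w_kR_k\le\int\max_kw_kF_k$. The right side is the support function of the compact convex set $\mathcal O$.

*Achievability.* As in [6], send $X=\sqrt{3Q}\sum_{j\ge1}2^{-j}B_j$ with independent uniform signs. If the digits are partitioned into sets $A_k$, independent codebooks achieve the rates $I(B_{A_k};Y_k)$. We time-share over partitions as follows. Fix $m\ge0$, draw $\theta$ uniformly from $(0,1)$, and assign digit $j$ to user $k$ with probability $\alpha_k(j-\theta+m)$.

In a state of level $L$, let $n=\lfloor L-m+\theta\rfloor^+$. Then
$$I(B_{A_k};Y)\ge|A_k\cap[1,n]|-H(B^n|Y),\qquad E|A_k\cap[1,n]|\ge\int_0^L\alpha_k-\int_0^m\alpha_k .$$
So user $k$ loses at most $\int_0^m\alpha_k+\sup_LE_\theta H(B^n|Y)$. We estimate $H(B^n|Y)=n-h(Y)+h(Y|B^n)$ in the spirit of [18]. Put $\rho=4^L-1$.

For (a), take $m=0$. The classical EPI gives $4^{h(Y)}\ge2\pi e+12\rho\ge12\cdot4^L$. The variance bound gives $4^{h(Y|B^n)}\le2\pi e(1+\rho4^{-n})$. Thus
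$$H(B^n|Y)\le\tfrac12\log_2\frac{\pi e}6+\tfrac12\log_2(1+4^{n-L}).$$
The variable $n-L$ has mean zero and variance at most $1/4$. The second derivative of $\frac12\log_2(1+4^u)$ is at most $(\ln2)/2$. The loss is therefore at most
$$\tfrac12\log_2\frac{\pi e}6+\frac12+\frac{\ln2}{16}<0.8 .$$

For (b), take $m=\log_2K\ge1$. Given $B^n$, the noiseless output is uniform on an interval of length $\lambda=2^{1-n}\sqrt{3\rho}$. The mean distance of $Y$ from this interval is at most $1/(2\lambda)$. Comparison with the density proportional to $e^{-2\,\mathrm{dist}}$, whose normalizer is $\lambda+1$, gives
$$h(Y|B^n)\le\log_2\lambda+\frac{2}{\lambda\ln2}.$$
Since $h(Y)\ge n+\log_2\lambda$, we obtain $H(B^n|Y)\le2^n/(\sqrt{3\rho}\ln2)$.

If $n\ge1$, then $L\ge1$ and $\sqrt{3\rho}\ge\frac32\,2^L$. If $n=0$, the equivocation is zero. Also $E\,2^{\lfloor u+\theta\rfloor}\le1.062\cdot2^u$ for every $u$. Hence $E_\theta H(B^n|Y)\le1.03\cdot2^{-m}$, and the losses sum to at most $m+1.03$.

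*Lower bounds on the gap.* Take constant gains with $QH_k^2=A^k-1$. The point with $R_k=\frac12\log_2A$ for all $k$ lies in $\mathcal O$. Suppose it is achieved with losses $\delta_k\ge0$ that stay bounded as $A\to\infty$. By [3], there are $Q=z_0\ge\dots\ge z_K=0$ with
$$A4^{-\delta_k}\le\frac{1+H_k^2z_{k-1}}{1+H_k^2z_k}.$$
With $y_k=A^kz_k/Q$, this gives $1+y_k\le4^{\delta_k}y_{k-1}+o(1)$ and $y_0=1$. Dividing by $4^{\delta_1+\dots+\delta_k}$ and summing yields
$$\sum_{k=1}^K4^{-(\delta_1+\dots+\delta_k)}\le1+o(1).$$
Both claims follow. ∎

## VI. Conclusion

We have determined the sum-capacity of the one-sided fading broadcast channel to within 1/7 bit, uniformly over fading laws, and found exactly when the Costa-EPI bound is tight. For $K$ fading users, the capacity region is determined to within 0.8 bit per user. The exact sum-capacity in Case B remains open. Our proof of Result 2 gives no explicit margin, and we do not claim that 1/7 or 0.8 is optimal.

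## Appendix

### A. Proof of Result 2

In this appendix $Y$ stands for $(S,Y_1)$ and $Z$ for $Y_2$, and subscripts on $X,Y,Z$ denote time. We take $Y$ and $Z$ conditionally independent given $X$. The argument reveals a small amount of side information, in the spirit of auxiliary receivers [14] and of pinning [15].

Define $d(X|V)=\inf_fE\min\{1,|X-f(V)|\}$. Two facts hold along sequences of pairs $(V,X)$.

**(F1)** *If $I(X;Y|V)\to0$, then $d(X|V)\to0$.*

Indeed, let $X'$ be a conditionally independent copy of $X$ given $V$. By Pinsker's inequality, the expected total variation distance between the output laws at $X$ and $X'$ tends to zero. So $X-X'\to0$ in probability. Fix the best value of $X'$ for each $V$.

**(F2)** *If $EX^2$ is bounded and $d(X|V)\to0$, then $I(X;Y|V)\to0$ and $I(X;Z|V)\to0$.*

Indeed, let $\kappa=\Pr(|X-f(V)|>\tau)$, and let $h_b$ be the binary entropy. Revealing whether this event occurs gives
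$$I(X;Y|V)\le h_b(\kappa)+Ec(\tau^2S)+\kappa Ec(S\,EX^2/\kappa).$$
Let $\kappa\to0$ and then $\tau\to0$. The same bound holds for $Z$, with $g^2$ in place of $S$.

**Lemma 4.** *Let $S$ be nonconstant. Consider a sequence of Markov chains $(V,J)\to X\to Y$ with $V,J$ finite-valued and $EX^2$ bounded. Suppose that*
$$I(V;J|Y)\to0,\qquad I(X;Y|V,J)\to0,\qquad\liminf I(X;Y|J)>0 .$$
*Then $d(X|V)\to0$.*

*Proof.* By (F1), there are functions $f$ with $X-f(V,J)\to0$ in probability. In particular $f(V,J)$ is tight. Let $p$ be the law of $(V,J)$ and $\gamma$ the standard Gaussian density. Consider the densities
$$A=p(v,j)\,\gamma(y-\sqrt s f(v,j)),\qquad B=p(y|s)\,p(v|s,y)\,p(j|s,y),$$
with $s$ distributed as $P_S$. Both are within $o(1)$ of the true joint law in total variation, the second by Pinsker's inequality. Hence $\ln(B/A)\to0$ in probability under $A$.

Choose a bounded sequence $(s_0,y_0)$ at which the conditional laws of $(v,j)$ under $A$ and $B$ are $o(1)$ apart. The first is proportional to $p(v,j)\gamma(y_0-\sqrt{s_0}f)$. Since $f$ is tight, it is mutually contiguous with $p$: the same sequences of events have vanishing probability under both. The second is a product $q\otimes q'$. So $p$ and $q\otimes q'$ are mutually contiguous.

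Tightness of $f$ also makes $p\otimes P_S\otimes\gamma$ contiguous to $A$. Therefore $\ln(B/A)\to0$ in probability under $q\otimes q'\otimes P_S\otimes\gamma$.

Draw $V_1,V_2,V_3\sim q$, $J_1,J_2,J_3\sim q'$, $s\sim P_S$ and $y\sim\gamma$, all independently. Write $f_{ab}=f(V_a,J_b)$, and let $\square$ denote the alternating sum over a $2\times2$ subarray. Since $\square\ln B=0$,
$$\square\ln p+\sqrt s\,y\,\square f-\tfrac s2\,\square(f^2)\to0$$
in probability. Resampling $y$ and subtracting shows that $\square f\to0$. Resampling $s$ then shows that $\square(f^2)\to0$, because $S$ is nonconstant.

These two limits give $(f_{11}-f_{21})(f_{11}-f_{12})\to0$. Applying $\square f\to0$ to two other subarrays yields
$$(f_{13}-f_{23})(f_{31}-f_{32})\to0 .$$
The two factors are independent. So every subsequence has a further subsequence on which one factor tends to zero.

If it is the first factor, then $f$ is asymptotically a function of $J$ under $q\otimes q'$, and hence under $p$. This gives $d(X|J)\to0$, which (F2) excludes. So it is the second factor, and in the same way $d(X|V)\to0$. ∎

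Now suppose that, in Case B, a sequence of deterministic codes of length $n$, with messages $M_1,M_2$, has vanishing error and $R_1+R_2\to SR_{upp}$. Permute the coordinates by a uniformly random permutation known to all parties. Every information quantity below is conditioned on this permutation. The coordinates are then symmetric, and $EX_i^2\le Q$.

*Step 1: the input remains uncertain given $M_2$.* Let $\varphi=SR_{upp}-C_2>0$ and $U_i=(M_2,Y^{i-1},Z_{i+1}^n)$. Fano's inequality and telescoping of $I(X^n;Y^i,Z_{i+1}^n|M_2)$ give
$$n(R_1+R_2)\le nC_2+\sum_i\big[I(X_i;Y_i|U_i)-I(X_i;Z_i|U_i)\big]+o(n).$$
Conditioned on $U_i=u$, the bracket is at most $\varphi$ for almost every $u$. This follows from Lemma 1, since $x^*$ maximizes $SR$ over all $x\ge0$. By Markov's inequality,
$$\frac1n\sum_i\Pr_{u\sim U_i}\big\{I(X_i;Y_i|U_i=u)<\varphi/2\big\}\to0.\tag{6}$$

*Step 2: side information.* Fix a small $\eta>0$ and set
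$$k=\lceil(1-\eta)n\rceil,\quad m=\lceil(1-\eta^2)n\rceil,\quad l=\lceil(1-\eta^3)n\rceil .$$
Write $\varepsilon$ for any quantity that vanishes when first $n\to\infty$ and then $\eta\to0$.

By symmetry, $\beta_n(i)=I(X_i;Y_i|M_2,Y^{i-1})\in[0,C_1]$ is nonincreasing in $i$. By Helly's theorem, we may pass to a subsequence on which $\beta_n(\lceil un\rceil)$ converges for all $u\in(0,1)$. The limit is monotone, so it has a left limit at 1. Hence
$$\beta_n(k+1)-\frac1{n-l}\sum_{i>l}\beta_n(i)\le\varepsilon.\tag{7}$$

For $i>k$, let $J_i$ be a quantization of the conditional law of $X_i$ given $(M_2,Y^k)$. We use the same quantizer for all $i$, with at most $1/\eta$ cells, chosen so that
$$I(X_i;Y_i|J_i)\le\beta_n(k+1)+\varepsilon.\tag{8}$$

To construct it, note that the input laws with second moment at most $L$ form a weakly compact convex set. On this set $I(X;Y)$ is weakly continuous, by [19] for each fixed state and dominated convergence over $S$. Cover the set by finitely many closed bounded-Lipschitz balls on which $I(X;Y)$ varies by at most $1/L$, and make them into disjoint cells. The balls are convex, so averaging laws within a cell changes $I(X;Y)$ by at most $1/L$. All other laws form one further cell, of probability $\kappa\le Q/L$, which contributes at most $\kappa Ec(QS/\kappa)$. Letting $L\to\infty$ slowly as $\eta\to0$ proves (8).

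The construction preserves symmetry among the coordinates beyond $k$.

*Step 3: the hypotheses of Lemma 4.* Draw integers $i\in(l,n]$ and $t\in(m,l]$ uniformly and independently. Let $W$ consist of the permutation, $i$, $t$, $Y^{i-1}$ and $J_{(t,n]\setminus\{i\}}$.

The $J$'s are functions of $(M_2,Y^k)$. So, for each $t$, Fano's inequality gives
$$\sum_{i>l}I(M_1;Y_i|Y^{i-1},J_{(t,n]})\ge H(M_1|Y^l,M_2)-o(n)\ge\sum_{i>l}\beta_n(i)-o(n).$$
Together with (7) and (8), this yields
$$I(X_i;Y_i|M_1,J_i,W)=I(X_i;Y_i|J_i,W)-I(M_1;Y_i|J_i,W)\le\varepsilon.\tag{9}$$

Next, for fixed $i$ and $t$, exchanging these two coordinates shows that
$$I(M_1;J_i|Y^i,J_{(t,n]\setminus\{i\}})=I(M_1;J_t|Y^i,J_{(t,n]\setminus\{i\}}).$$
By the chain rule, the sum of the right side over $t$ is at most $H(M_1|Y^l)\le(n-l)C_1+o(n)$. Dividing by $l-m$ gives
$$I(M_1;J_i|Y_i,W)\le\varepsilon.\tag{10}$$

Finally, $(J_i,W)$ is a function of $U_i$, $i$, $t$ and the permutation. So (6) implies that $I(X_i;Y_i|J_i,W=w)\ge\varphi/4$ outside a set of $w$ of probability $\varepsilon$.

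By Markov's inequality, the conditional versions of (9) and (10) given $W=w$ vanish in probability, and $E[X_i^2|W]$ is tight. Lemma 4, applied given $W=w$ with $V=M_1$, shows that $d(X_i|M_1,W)\le\varepsilon$. By (F2),
$$I(X_i;Z_i|M_1,W)\le\varepsilon.\tag{11}$$

*Step 4: the contradiction.* For $j\in(k,m]$, exchange coordinates $j$ and $i$ in (11) and add conditioning. This gives $I(X_j;Z_j|M_1,Y^n,J_{(m,n]})\le\varepsilon$. Therefore
$$I(X^n;Z_{(k,m]}|M_1,Y^n)\le(n-m)\ln(1/\eta)+(m-k)\varepsilon .$$
By symmetry, $I(X^n;Z_{\mathcal A}|M_1,Y^n)$ depends only on $|\mathcal A|$, and its increments are nonincreasing. Since $\eta\ln(1/\eta)\to0$, it follows that $I(X^n;Z^n|M_1,Y^n)\le n\varepsilon$. Fano's inequality for both messages now gives
$$n(R_1+R_2)\le I(X^n;Y^n)+I(X^n;Z^n|M_1,Y^n)+o(n)\le n(C_1+\varepsilon).$$
Thus $SR_{upp}\le C_1$, which is false in Case B. ∎

### B. Proof of Lemma 3

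Put $z=1/\mu$. Let $p_z$ be the density of $\Theta=G\bmod2\pi$ and $\mathcal J(z)$ its Fisher information. De Bruijn's identity on the circle gives $D(\mu)=\frac12\int_z^\infty\mathcal J$. By the Jacobi triple product,
$$\ln p_z(\theta)=\text{const}+\sum_{k\ge1}\frac{(-1)^{k+1}\cos k\theta}{k\sinh(kz/2)}.$$
Since $E\cos k\Theta=e^{-k^2z/2}$,
$$\mathcal J(z)=-E(\ln p_z)''(\Theta)=\sum_{k\ge1}(-1)^{k+1}\frac{ke^{-k^2z/2}}{\sinh(kz/2)}.$$
The terms decrease in magnitude, so
$$\frac2{e^z-1}-\frac{4e^{-3z}}{1-e^{-2z}}\le\mathcal J(z)\le\frac2{e^z-1}.\tag{12}$$
Integration by parts and Cauchy–Schwarz give $(E\cos\Theta)^2\le\mathcal J\,E\sin^2\Theta$. That is,
$$\mathcal J(z)\ge1/\sinh z\ge2e^{-z}.\tag{13}$$
Integrating (12) and (13) proves (i).

For (ii), write $-\Gamma'(\mu)=w(\mu)/(2\mu^2)$, where $w(\mu)=1/z-\mathcal J(z)$. We claim that
$$w(\mu)\le\min\{1/(6\mu),\,0.24\}.\tag{14}$$
The first bound follows from (13) and $\sinh z\le ze^{z^2/6}$. It implies the second for $z\le1.44$.

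For $z\ge1.44$, use $w\le1/z-2e^{-z}$. This function is below $0.23$ at $1.44$ and tends to zero at infinity. Its derivative has the sign of $2z^2e^{-z}-1$, which is unimodal and positive at $2.5$. Its only local maximum therefore lies at some $z>2.5$, where its value is $1/z-1/z^2<0.24$. This proves (14).

Let $D_1(\mu)=-\ln(1-e^{-1/\mu})$. Its derivative is $z^2/(e^z-1)$, which is unimodal in $z$ with maximum $0.6476\ldots$ at $z=1.5936\ldots$. Define
$$\bar D(\mu)=\begin{cases}D_1(\mu),&\mu\le\frac12,\\ D_1(\frac12)+0.648(\mu-\frac12),&\mu>\frac12.\end{cases}$$
Then $\bar D$ is convex and increasing, and $\bar D\ge D_1\ge D$.

*Setting 1 ($\frac12\le\mu<b$).* Since $\Gamma(\nu)\ge0$, the left side of (3) is at most $\bar D(\mu)-\frac12\ln(2\pi\mu/e)$. This function is convex. It is below $0.0731$ at $\frac12$ and below $0.09845$ at $b$.

*Setting 2 ($\mu<\frac12$).* By (12),
$$\bar D(\mu)-D(\mu)\le\frac{2e^{-6}}{3(1-e^{-4})}<0.0017 .$$
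This suffices if $\mu=\nu$. Otherwise,
$$\Gamma(\mu)-\Gamma(\nu)=\frac12\int_\mu^\nu w(v)\Big(1-\frac av\Big)^2\frac{dv}{(v-a)^2}.$$
For $v\le b$, we have $(1-a/v)^2\le(b-a)/b$. For $v>b$, we have $w(v)\le1/(6b)\le0.24(b-a)/b$, because $b-a\ge0.74$. In both ranges, (14) gives $w(v)(1-a/v)^2\le0.24(b-a)/b$.

By (4), $\int_\mu^\nu(v-a)^{-2}dv=1/(b-a)$. Hence $\Gamma(\mu)-\Gamma(\nu)\le0.12/b<0.0968$, and (3) follows. ∎
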